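# Descending to a Stationary Point Is PLS-Hard in Factor Analysis and Nonconvex Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varner and Patel observed that several data science objectives are locally but not globally Lipschitz smooth. They then built locally smooth functions on which known methods diverge or need exponentially many evaluations. Those functions do not come from data, which leaves open whether the models themselves are difficult. We show that, in the worst case, they are.

Given data, a starting point and a tolerance, all in binary, consider finding a point that meets the gradient tolerance and is no worse than the start. We prove that this task is PLS-hard for maximum likelihood factor analysis with one factor. It is also PLS-hard for regression with any fixed nonconvex analytic loss that satisfies mild regularity conditions, even if only the fitted linear predictors are requested, to constant accuracy. With no complexity assumption, we also construct data sets of size polynomial in $k$ on which every polygonal path from the start to an approximate stationary point has at least $2^k$ segments or somewhere multiplies the optimality gap by more than $2^k$.

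## 1. Introduction

Guarantees for gradient methods usually rest on a global Lipschitz constant for the gradient. Varner and Patel [17] showed that no such constant exists for simple instances of factor analysis, neural networks, estimating equations and inverse Gaussian regression. Continuing work of Patel and Berahas [12], they exhibited two kinds of failure under local Lipschitz smoothness. Many methods that ignore the objective can drive the optimality gap to infinity, and many methods that monitor it can spend exponentially many evaluations. They asked for methods that are both reliable and practical. Related work gives guarantees under intermediate smoothness conditions [11, 16] and economizes on objective evaluations [18].

The counterexamples in [17] are splines and similar functions, each tailored to one method. A likelihood is far more rigid, since its form is fixed and only the data vary. One could therefore hope that classical models have some further structure which a good method could exploit.

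Existing hardness results do not settle this. Finding stationary points, Karush–Kuhn–Tucker points or their second-order analogues is hard when the objective is a freely designed program or polynomial [1–5, 10]. For statistical models, there are hardness results for global problems, such as optimally training a sigmoid unit [13] or minimizing the number of factors [15]. We know of no published hardness result for the local problem in the models of Table 1.

**Table 1.** Some models covered by our results. The regression losses are written for one fixed response, as functions of the linear predictor $\eta$, and $\eta_*$ is the minimizer.

| Model | Objective or loss | $\eta_*$ | Details |
|---|---|---|---|
| Factor analysis, one factor | $\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)$ | | Section 5 |
| Estimating equation of [17, §2.4] | $2\sqrt\eta-\log\eta$, $\eta>0$ | $1$ | Section 4 |
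| Inverse Gaussian, log link | $2(e^{-\eta}-1/2)^2$ | $\log 2$ | Section 4 |
| Inverse Gaussian, identity link | $(1/\eta-1)^2$, $\eta>0$ | $1$ | Section 4 |
| Gamma, identity link | $1/\eta+\log\eta$, $\eta>0$ | $1$ | Section 4 |
| One sigmoid unit, squared error | $(1/(1+e^{-\eta})-2/3)^2$ | $\log 2$ | Section 4 |
| Cauchy regression | $\log(1+(\eta-1)^2)$ | $1$ | Section 4 |

We show that each of these models can simulate an arithmetic circuit through the choice of its data. As a result, descending to an approximate stationary point is PLS-hard (Theorem 2.2). Both failures in [17] also have an unconditional counterpart on actual data sets (Theorem 2.3). Finally, a polynomial-time method for any one of these models would give one for all efficiently computable, locally Lipschitz smooth objectives with given bounds on the gap and the local Lipschitz constant (Corollary 2.4).

These are worst-case results. The starting point is part of the input, the number of parameters grows, and the instances are very ill-conditioned. They are therefore consistent with bounds that are polynomial in the smoothness constants and $1/\epsilon$.

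We borrow several ideas. The source of hardness is a theorem of Hollender and Zampetakis [5]. Encoding gates by penalties is standard; see [4]. Computing with circles and linear relations goes back to Kempe's linkages [9]. The oscillating example follows Nesterov's Chebyshev–Rosenbrock function [6], and short sums of fourth powers are built from limited independence in [7]. The new work is to realize these devices inside a fixed statistical model while controlling its entire sublevel set.

## 2. Reliable Optimization for Classical Data Science Models

We write $\dot F$ and $\ddot F$ for the gradient and Hessian, and set an objective to $+\infty$ outside its domain. Vector norms are Euclidean unless marked otherwise.

### 2.1. Notions of Reliability and Difficulty

An *instance* of a model consists of rational data defining an objective $F$, a rational point $\theta_0$ in its domain, and a rational $\epsilon>0$. Its *length* is its number of bits.

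**Definition 2.1.** For $\Gamma\ge1$, let
$$\mathcal L_\Gamma=\{\theta: F(\theta)-\inf F\le\Gamma\,(F(\theta_0)-\inf F)\}.$$
A *$\Gamma$-solution* is a point $\theta\in\mathcal L_\Gamma$ with $\|\dot F(\theta)\|\le\epsilon$.

A $1$-solution is what a successful descent method returns. A large $\Gamma$ forbids only a large blow-up of the optimality gap. Some such restriction is needed: factor analysis always has a stationary point with zero loadings, and the Cauchy gradient becomes small when the parameter is sent far away in a generic direction.

We will use the following consequence of the definition. If $F_*\le\inf F$, then
$$F(\theta)\le F_*+\Gamma\,(F(\theta_0)-F_*)\qquad\text{for all }\theta\in\mathcal L_\Gamma. \tag{2.1}$$

The class PLS [8] consists of the search problems that reduce in polynomial time to the following one: given Boolean circuits for a neighbor map and a potential on bit strings, find a string whose neighbor does not have smaller potential. PLS-hard problems are widely believed to have no polynomial-time algorithm.

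### 2.2. Factor Analysis

The data are a positive definite sample covariance matrix $S\in\mathbb Q^{p\times p}$. The parameter is $\theta=(W,V)$, where $W\in\mathbb R^p$ and $V$ is diagonal with positive diagonal entries. The objective is
$$F(W,V)=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S),\qquad \Sigma=WW^\intercal+V.$$
In [17], $WW^\intercal+V$ models the inverse covariance instead. Remark 5.5 covers that version.

### 2.3. Regression

Fix a loss $\phi$ on an open interval $I$. The data are rational covariate vectors $X_i$, and
$$F(\theta)=\sum_i\phi(X_i^\intercal\theta).$$
Thus all observations have the same response, and there are no weights, offsets or penalties. Hardness for these data sets implies hardness for more general ones.

**Property 1.** The loss satisfies the following conditions.

1. It is real analytic. On each compact subinterval, $\phi$ and $\dot\phi$ can be evaluated to $k$ bits in time polynomial in $k$.
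2. For some $\eta_*\ne0$ and $c>0$, we have $\phi(\eta)-\phi(\eta_*)\ge c\min\{1,(\eta-\eta_*)^2\}$ on $I$.
3. At each end of $I$, $\liminf\ddot\phi\ge0$.

Every loss in Table 1 is nonconvex and has Property 1. Indeed, each decreases up to $\eta_*$ and increases afterwards, with $\ddot\phi(\eta_*)>0$. Its second derivative tends to $0$ or $+\infty$ at each end, and is negative for large $\eta$.

### 2.4. Main Results

Throughout, *the model* is either one-factor analysis or regression with a fixed nonconvex loss having Property 1.

**Theorem 2.2.** *Finding a $1$-solution for the model is PLS-hard. For some $c>0$, so is finding a $2^{\mathsf n^c}$-solution of an instance of length $\mathsf n$. Moreover:*

1. *For factor analysis, this holds with $\epsilon=1$, all entries of $S$ in $[-1,1]$, and $F(\theta_0)-\inf F\le1$.*
2. *For regression, there is $c_\phi>0$ such that it is PLS-hard even to approximate all linear predictors $X_i^\intercal\theta$ of some such solution to within $c_\phi$.*

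**Theorem 2.3.** *For each $k\ge1$, the model has an instance of length polynomial in $k$ that has a global minimizer and the following property. Every polygonal path from $\theta_0$ to a point with $\|\dot F\|\le\epsilon$ either leaves $\mathcal L_{2^k}$ or has at least $2^k$ segments.*

Theorem 2.3 applies to any rule for choosing directions and step sizes. The gap is measured along the segments, so the theorem does not exclude a method that jumps over a ridge. If $\phi$ is convex, one segment inside $\mathcal L_1$ reaches a minimizer. Hence, among losses with Property 1, the conclusion holds exactly for the nonconvex ones. In particular, our results do not apply to inverse Gaussian regression with the canonical link, which is convex.

**Corollary 2.4.** *Suppose $1$-solutions for the model can be found in polynomial time. Then the same holds for every family of differentiable objectives on Euclidean spaces whose values and gradients can be approximated to any number of bits in polynomial time, provided each instance includes, in binary, a bound $\Delta\ge F(\theta_0)-\inf F$ and a Lipschitz constant $L$ for $\dot F$ on the ball of radius $4\Delta/\epsilon+1$ about $\theta_0$.*

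*Proof.* By Theorem 2.2, it suffices to reduce the general problem to local search, which we do as in [5, §3.1]. Assume $L\ge\epsilon$. Let $\Pi(\theta)=F(\theta)+\frac\epsilon4\|\theta-\theta_0\|$, and let $\tilde\Pi$ approximate $\Pi$ to within $\iota=\epsilon^2/(32L)$.

The feasible points are $\theta_0$ and the points of a fine grid with $\tilde\Pi\le\tilde\Pi(\theta_0)-2\iota$. They satisfy $\Pi\le\Pi(\theta_0)$, so they lie in $\mathcal L_1$ and within $4\Delta/\epsilon$ of $\theta_0$. If $\|\dot F\|>\epsilon$ at such a point, a gradient step of length $\epsilon/(2L)$ lowers $\Pi$ by at least $8\iota$. An accurately rounded step therefore lowers $\tilde\Pi$ by at least $4\iota$ and remains feasible. Hence every local optimum is a $1$-solution. ∎

## 3. Difficult Examples from Circuits

In this section, we define what it means for an instance to represent a circuit. We then derive both theorems from the representations built in Sections 4 and 5.

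### 3.1. Preliminaries

A *circuit* has inputs $z=(z_1,z_2)\in Q=[-1,1]^2$ and gates
$$z_j=q_j(z_1,\dots,z_{j-1}),\qquad j=3,\dots,m.$$
Each $q_j$ is a rational affine function or the square of one of its arguments. Products are obtained by polarization. We write $Z(z)\in\mathbb R^m$ for the vector of all values. The description of a circuit includes a bound $M\ge1$ for these values on $Q$.

**Convention.** Each construction has a small parameter. The constant in $O(\cdot)$ is independent of that parameter and is at most $2^{P}$, where $P$ is a fixed polynomial in the length of everything chosen before it. We finally set the parameter to $2^{-P'}$ for a large enough polynomial $P'$. Thus "small" parameters have polynomially many bits.

**Lemma 3.1.** *Allow also gates of the form $z_i|z_i|$, and let $\rho$ be small. Suppose $y\in\mathbb R^m$ satisfies $z=(y_1,y_2)\in Q$ and $y_j=q_j(y)+O(\rho)$ for $j\ge3$. Then $y=Z(z)+O(\rho)$. Suppose further that $z'=(y_1',y_2')$ is a unit vector and*
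$$y_j'=\sum_{i<j}\big(\partial_iq_j(y)+O(\rho)\big)y_i',\qquad j\ge3.$$
*Then $y'=O(1)$ and $y'=\dot Z(z)z'+O(\rho)$.*

*Proof.* On $[-2M,2M]^m$, each $q_j$ and its gradient have Lipschitz constant $O(1)$. By induction on $j$, each gate multiplies the accumulated error, and the bound on $y'$, by a factor $O(1)$. A product of $m$ such factors is still $O(1)$. For small $\rho$, the values stay in $[-2M,2M]$ throughout the induction. ∎

In particular, $Z(z)$ can be approximated in polynomial time by rounding after each gate.

**Definition 3.2.** Let $\Gamma$ be a positive integer and $\alpha=1/(30\Gamma)$. A circuit is *$\Gamma$-admissible* if $M=1$ and its last gate is $\sigma h(z)$, where $\sigma\in(0,1]$ is a given rational and, on $Q$,
$$h\ge0,\qquad h(0)\le\alpha,\qquad h(z)\le2\ \Rightarrow\ \|z\|\le\tfrac14.$$
We count $\sigma$ and $\Gamma$ as part of its description.

**Definition 3.3.** An instance *represents* such a circuit through a map $\pi:\mathcal L_\Gamma\to\mathbb R^m$ if the following hold, with $z(\theta)=(\pi_1(\theta),\pi_2(\theta))$.

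- **(R1)** Each $\pi_j$ is a ratio of rational affine functions whose denominator does not vanish on $\mathcal L_\Gamma$. Also, $z(\theta_0)=0$.
- **(R2)** On $\mathcal L_\Gamma$, we have $\|z(\theta)\|\le1/4$ and $\|\pi(\theta)-Z(z(\theta))\|_\infty\le1/20$.
- **(R3)** Every $\Gamma$-solution satisfies $\|\dot h(z(\theta))\|\le1$.

Propositions 4.2 and 5.4 construct such an instance and map in polynomial time. In both constructions, $\mathcal L_\Gamma$ lies in the interior of a compact subset of the domain on which $\ddot F$ has a bound with polynomially many bits. So a global minimizer exists, and either $\theta_0$ or a rounding of that minimizer is a solution of polynomial length.

### 3.2. A PLS-Hard Circuit

**Theorem 3.4** (Hollender and Zampetakis [5, Theorem 3.1]). *The following problem is PLS-hard. The input consists of $B,L,\epsilon_f>0$ in binary and polynomial-time machines evaluating $f:\mathbb R^2\to\mathbb R$ and $\dot f$. It is promised that $|f|\le B$ and that $\dot f$ is $L$-Lipschitz. The goal is to find a point with $\|\dot f\|\le\epsilon_f$.*

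**Proposition 3.5.** *From such an input and $\Gamma$, one can construct in polynomial time a $\Gamma$-admissible circuit with the following property. If $\|z\|\le1/4$ and $\|\dot h(z)\|\le1$, then a point with $\|\dot f\|\le\epsilon_f$ can be computed in polynomial time from any rational $y$ with $\|y-Z(z)\|_\infty\le1/10$.*

*Proof.* Let $R=\lceil70B/(\alpha\epsilon_f)\rceil$ and $g(z)=f(Rz)/B$.

*Step 1: a spline.* Let $\mathsf B$ be the quadratic B-spline supported on $[-3/2,3/2]$. It is nonnegative, it is at least $1/2$ on $[-1/2,1/2]$, and its integer translates sum to one. Set
$$g_1(z)=\sum_{i,j}c_{ij}\,\mathsf B(Nz_1-i)\,\mathsf B(Nz_2-j),$$
where $c_{ij}$ is a binary approximation of $g(i/N,j/N)$ to within $N^{-2}$.

The value of $g_1$ is a convex combination of the $c_{ij}$. Its first partial derivative is a convex combination of the quotients $N(c_{i+1,j}-c_{ij})$ at nearby grid points, and likewise for the second. Hence, for some $N$ with polynomially many bits, $|g_1|\le3/2$ and $\|\dot g_1-\dot g\|\le1/2$. We also take $N$ so large that $\dot g$ varies by at most $1$ over distance $3/N$.

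*Step 2: an exact circuit for the spline.* Gates $u|u|$ give $\max\{u,0\}^2$. They therefore give $\mathsf B$, and a nondecreasing $C^1$ function $T$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$.

Split the indices $i$ by residue modulo $4$. In one class, write the relevant indices as $i=i_0+4l$ with $0\le l<2^k$. Starting from $r_k=Nz_1-i_0+2$, compute for $j=k-1,\dots,0$
$$u_j=r_{j+1}-2^{j+2},\qquad b_j=T(u_j),\qquad r_j=r_{j+1}-2^{j+2}b_j.$$
Then compute the weight
$$\omega=\mathsf B(r_0-2)\prod_j\big[T(u_j-\tfrac14)+T(-u_j-\tfrac14)\big].$$

If $|Nz_1-i|<3/2$ for an index $i$ in the class, then every $|u_j|>1/2$. In this case the $b_j$ are the bits of $l$, and $\omega=\mathsf B(Nz_1-i)$. Conversely, if $\omega\ne0$, then every $|u_j|>1/4$. So the $b_j$ are Boolean and encode an index with $|Nz_1-i|<3/2$.

Do the same for $z_2$. For each of the sixteen pairs of classes, feed the bits to a Boolean circuit for the binary expansion of $c_{ij}$, implementing NAND as $1-uv$. This operation preserves $[0,1]$ even on non-Boolean arguments. Multiply the resulting number by the two weights, and sum over the pairs. This computes $g_1$ on $Q$, and all intermediate values are $O(1)$.

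*Step 3: removing the gates $u|u|$.* For $u\in[-1,1]$, use the Newton–Schulz iteration $s_0=u$, $s_{j+1}=s_j(3-s_j^2)/2$. It preserves $[-1,1]$ and the sign of $u$, and
$$1-s_{j+1}^2=(1-s_j^2)^2(1-s_j^2/4).$$
Consequently,
$$1-|s_j|\le(1-u^2)^{2^j},\qquad 0\le\frac{ds_j}{du}\le(3/2)^j(1-u^2)^{2^j-1}.$$
It follows that $u^2s_j$ and its derivative are within $2(3/4)^j$ of $u|u|$ and its derivative.

Rescale this approximation to $[-2M,2M]$ and substitute it for every such gate. By Lemma 3.1, polynomially many iterations give a circuit for a function $g_2$ with $|g_2|\le2$ and $\|\dot g_2-\dot g\|\le1$ on $Q$. They also keep every bit and weight within $1/100$ of its value in Step 2.

*Step 4: normalization and decoding.* Let
$$h(z)=\tfrac\alpha4\big(g_2(z)+2\big)+32\|z\|^2.$$
This satisfies the three conditions of Definition 3.2. Rescale the gates into $[-1,1]$, inserting affine gates where needed. Append gates holding one half of each bit and weight, and a last gate $\sigma h$.

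Let $z$ and $y$ be as in the statement. Then $y$ reports each half-bit and half-weight of Step 2 to within $0.11$. For each coordinate, some half-weight is at least $1/4$, so the class with the largest reported half-weight has $\omega\ne0$. Its bits are Boolean and are recovered by rounding.

This gives a grid point $\hat z$ within $3/N$ of $z$. Since $\|\dot g_2(z)\|\le68/\alpha$, we have $\|\dot g(\hat z)\|\le70/\alpha$. Therefore $\|\dot f(R\hat z)\|\le\epsilon_f$. ∎

*Proof of Theorem 2.2.* Given an input of length $k$ for Theorem 3.4, take $\Gamma=2^k$ and represent the circuit of Proposition 3.5. By (R2) and (R3), for any $\Gamma$-solution $\theta$, the vector $\pi(\theta)$ yields a solution of the original problem. The new instance has length $\mathsf n\le k^{1/c}$ for a fixed $c>0$. So every $1$-solution and every $2^{\mathsf n^c}$-solution is a $\Gamma$-solution.

Statement 1 is part of Proposition 5.4. For statement 2, Proposition 4.2 shows that each $\pi_j$ is a bounded multiple of a difference of two linear predictors. Predictors known to within a small constant thus determine $\pi(\theta)$ to within $1/20$, which suffices for Proposition 3.5. ∎

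### 3.3. An Oscillating Circuit

*Proof of Theorem 2.3.* Take $\Gamma=2^k$ and $h(z)=\|z-(\alpha,0)\|^2/\alpha$. Before the output, include the gates $c_0=z_1$ and $c_{j+1}=2c_j^2-1$ up to index $J=2k+9$, so that
$$c_J=\cos(2^J\arccos z_1).$$
Since $\alpha\le1/60$, this gives a $\Gamma$-admissible circuit. Represent it, and consider a polygonal path in $\mathcal L_\Gamma$ from $\theta_0$ to a $\Gamma$-solution.

By (R1) and (R3), $z_1$ moves continuously from $0$ to at least $\alpha/2$. The argument of the cosine therefore sweeps an interval of length at least $2^J\alpha/2\ge(2^k+1)\pi$. So $c_J$ takes the values $1$ and $-1$ alternately at least $2^k+1$ times. By (R2), the corresponding coordinate of the representing map changes sign at least $2^k$ times.

A ratio of affine functions with nonvanishing denominator is monotone on every segment. Hence the path has at least $2^k$ segments. ∎

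## 4. Representing Circuits by Regression Data

Fix a nonconvex loss with Property 1, and subtract a constant so that $\phi(\eta_*)=0$. We first use negative curvature to build a data set whose near-minimizers form a circle. We then join copies of it by linear relations.

### 4.1. Preliminaries

In the next lemma and its proof, all constants depend only on $\phi$.

**Lemma 4.1.** *There are constants $c_0,C>0$ and $R_*$, and polynomial-time computable reals $\beta_*$ and $r_*>0$, with the following property. For each small $\zeta>0$, one can construct in time polynomial in $\log(1/\zeta)$ an integer $N\le C\log(1/\zeta)$ and a rational data set with parameter $(\beta,u)\in\mathbb R\times\mathbb R^2$. Write its objective as $NR_*+D(\beta,u)$, and let $d^2=(\beta-\beta_*)^2+(\|u\|-r_*)^2$. Then:*

1. *$D\ge c_0\min\{1,d^2\}-\zeta$ everywhere.*
2. *If $d\le c_0$, then $D\le CNd^2+\zeta$, and the derivative of $D$ with respect to the polar angle of $u$ is at most $\zeta$ in absolute value.*
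3. *The number $2u_1$ is a difference of two linear predictors.*

*Proof.* By Property 1 and nonconvexity, $\ddot\phi$ attains a negative minimum $-\nu$ at some point $\eta_0$. The function
$$\psi(s)=\phi(\eta_0+s)-\phi(\eta_0)-\dot\phi(\eta_0)s+\nu s^2/2$$
is convex, and it vanishes at $0$ together with its first two derivatives. It is not identically zero, because $\ddot\phi(\eta_*)>0$. So its Taylor series starts with a positive multiple of $s^{2j}$ for some $j\ge2$. The same is true of
$$G(r)=\frac1{2\pi}\int_0^{2\pi}\psi(r\cos\vartheta)\,d\vartheta.$$

Fix $r_0>0$ such that $[\eta_0-2r_0,\eta_0+2r_0]\subset I$ and $\dot G(r)/r$ has positive derivative on $(0,r_0]$. There is $c_1>0$ with $\psi(s)\ge c_1s^2$ for $|s|\ge r_0/4$. This follows from convexity for bounded $s$, and from $\phi\ge0$ for large $s$. Fix
$$0<\mu<\min\{\nu/4,\ c_1/64,\ \dot G(r_0)/(2r_0)\}.$$
On $[0,r_0]$, the function $G(r)-\mu r^2$ has a unique minimizer. This minimizer is interior and nondegenerate, and the minimum is negative.

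For a large integer $K$, choose rationals $a_K$ and $c_K>0$ such that $a_K\to\eta_0/\eta_*$ and $Kc_K^2\ddot\phi(\eta_*)\to\nu-4\mu$ as $K\to\infty$. Put
$$g(\beta,t)=\phi(a_K\beta+t)+K\phi(\beta+c_Kt),\qquad R(\beta,r)=\frac1{2\pi}\int_0^{2\pi}g(\beta,r\cos\vartheta)\,d\vartheta.$$
Let $N$ be a large even integer. Let $e_1,\dots,e_N$ be rational approximations, to within $\zeta^2$, of equally spaced unit vectors, with $(\pm1,0)$ kept exactly. Our objective is $\sum_kg(\beta,e_k^\intercal u)$. It comes from $N(K+1)$ observations and satisfies statement 3.

*Localization.* Write $b=\sqrt K(\beta-\eta_*)$, and suppose that the average of $g(\beta,e_k^\intercal u)$ is at most $\phi(\eta_0)$. Then $K\phi(\beta+c_Ke_k^\intercal u)\le5\phi(\eta_0)$ for at least four fifths of the indices. For large $K$, Property 1 bounds $|b+\sqrt Kc_Ke_k^\intercal u|$ by a constant at these indices.

At least a quarter of all indices have $e_k^\intercal u\ge\|u\|/2$, and at least a quarter have $e_k^\intercal u\le-\|u\|/2$. Hence $|b|,\|u\|\le C_1$, where $C_1$ is independent of $K$ and $N$.

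On this bounded set, expand the second term of $g$ about $\eta_*$. The average of $g$ equals
$$\phi(\eta_0)+\frac{\ddot\phi(\eta_*)}2b^2-\mu\|u\|^2+\frac1N\sum_k\psi(a_K\beta-\eta_0+e_k^\intercal u)+o(1),$$
uniformly in $N$, as $K\to\infty$ and $\zeta\to0$. Here $a_K\beta-\eta_0\to0$. If $\|u\|\ge r_0$, the average of $\psi$ is at least $c_1\|u\|^2/64$, and the display exceeds $\phi(\eta_0)$. We conclude that the average of $g$ exceeds $\phi(\eta_0)$ outside
$$\mathcal B=\{|b|\le C_1,\ \|u\|\le r_0\}.$$

*Behavior on $\mathcal B$.* As a function of $(b,r)$, $R$ converges in $C^2$ to
$$\phi(\eta_0)+\ddot\phi(\eta_*)b^2/2+G(r)-\mu r^2.$$
Fix $K$ so large that $R$ has a unique minimizer $(\beta_*,r_*)$ on this set, which is interior and nondegenerate, with value $R_*<\phi(\eta_0)$. Then $R-R_*$ lies between two positive multiples of $d^2$ on $\mathcal B$.

For a periodic function that is bounded and analytic in a strip, the $N$-point trapezoidal rule has error exponentially small in $N$ [14]. This applies to our integrand and its angular derivative, uniformly on $\mathcal B$. Take $N$ to be a large multiple of $\log(1/\zeta)$. Then $D$ is within $\zeta$ of the rotation-invariant function $N(R-R_*)$ on $\mathcal B$, in value and in angular derivative. Outside $\mathcal B$, we have $D\ge\phi(\eta_0)-R_*$. Statements 1 and 2 follow.

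Finally, the same quadrature evaluates $\dot R$ in polynomial time. Gradient descent on $R$ from a fixed nearby rational point converges linearly, and so computes $(\beta_*,r_*)$. ∎

### 4.2. The Data Set

We call the data set of Lemma 4.1 a *block*. A coordinate of a point on the circle will store a gate value. A short arc at the top of another circle will serve as a parabola and compute a square.

**Proposition 4.2.** *Every $\Gamma$-admissible circuit is represented by a regression instance that can be constructed in polynomial time. Each $\pi_j$ is a difference of two linear predictors multiplied by a constant of size at most $2/r_*$.*

*Proof.* Let $\rho$ be small, and set $\zeta=\epsilon=\rho^9$. Give each $j=1,\dots,m$ a block with its own parameters $(\beta_j,u_j)$. Give each square gate a second block $(\tilde\beta_j,v_j)$.

Fix rationals $\kappa_1=\kappa_2\in(r_*,2r_*)$ and $\kappa_3=\dots=\kappa_m\in(r_*/3,r_*/2)$, and define
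$$\pi_j(\theta)=y_j=u_{j1}/\kappa_j.$$
The *constraint forms* are
$$\begin{aligned}
&y_j-q_j(y)&&\text{for an affine gate},\\
&v_{j1}-\rho y_i\quad\text{and}\quad v_{j2}-r_*+\frac{\rho^2y_j}{2r_*}&&\text{for a gate }z_j=z_i^2.
\end{aligned}\tag{4.1}$$
The *objective form* is $\rho^3(1+y_m)$.

Introduce one more parameter, $\beta_0$. In each form, multiply the constant term by $\beta_0/\eta_*$ and round all coefficients to within $\zeta$. (The number $\eta_*$ is computed by bisection on $\dot\phi$.) For each resulting linear form $\ell$, add two observations, which contribute
$$\phi(\beta_0+\ell)+\phi(\beta_0-\ell)\ \ge\ c\min\{1,(\beta_0-\eta_*)^2+\ell^2\}. \tag{4.2}$$
This defines $F$. Let $\hat F$ be obtained by subtracting $NR_*$ for each block and then dividing by $\ddot\phi(\eta_*)\rho^6$.

*The sublevel set.* Suppose $\hat F\le3$. By Lemma 4.1 and (4.2), every block has $d=O(\rho^3)$, we have $\beta_0=\eta_*+O(\rho^3)$, and every constraint form is $O(\rho^3)$. In particular, $z=(y_1,y_2)\in Q$ and $|y_j|\le3$. For a square gate,
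$$r_*^2+O(\rho^3)=\|v_j\|^2=r_*^2+\rho^2(y_i^2-y_j)+O(\rho^3).$$
So $y_j=y_i^2+O(\rho)$, and Lemma 3.1 gives $y=Z(z)+O(\rho)$. Expanding the two observations for the objective form about $\eta_*$ now gives
$$\hat F\ge(1+y_m)^2-O(\rho^3)\ge1+2\sigma h(z)-O(\rho). \tag{4.3}$$
Thus $\hat F\ge1-\sigma\alpha$ everywhere.

*The starting point.* Take $y=Z(0)$, set $\beta_0=\eta_*$, and set all $\beta_j$ and $\tilde\beta_j$ to $\beta_*$. Put each $u_j$ on the circle of radius $r_*$. Choose $v_j$ to make its forms in (4.1) vanish, so that $\|v_j\|=r_*+O(\rho^4)$. Round to within $\zeta$, keeping $y_1=y_2=0$. By Lemma 4.1,
$$\hat F(\theta_0)\le(1+\sigma\alpha)^2+O(N\rho^2)\le1+4\sigma\alpha.$$
By (2.1), $\hat F\le1+\sigma/6$ on $\mathcal L_\Gamma$. Then (4.3) gives $h(z)\le2$, and hence $\|z\|\le1/4$. This proves (R1) and (R2).

*Stationarity.* Let $\theta$ be a $\Gamma$-solution, and let $z'=(y_1',y_2')$ be a unit vector. We build a direction $\theta'$ that fixes all the $\beta$ parameters, rotates each block, and leaves the forms (4.1) unchanged.

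For an affine gate, let $y_j'=\dot q_j^\intercal y'$. For a square gate, let
$$v_{j1}'=\rho y_i',\qquad v_{j2}'=-\frac{v_{j1}v_{j1}'}{v_{j2}},\qquad y_j'=-\frac{2r_*v_{j2}'}{\rho^2}=\big(2y_i+O(\rho)\big)y_i'.$$
Finally, let $u_{j1}'=\kappa_jy_j'$ and $u_{j2}'=-u_{j1}u_{j1}'/u_{j2}$. The denominators are bounded away from zero, since $|u_{j1}|\le0.6\,r_*$. By Lemma 3.1, $\theta'=O(1)$ and $y_m'=\sigma\dot h(z)^\intercal z'+O(\rho)$.

Along $\theta'$, the blocks and the rounded constraint forms contribute $O(\zeta)$ to the derivative of $F$. Therefore
$$\dot F(\theta)^\intercal\theta'=2\ddot\phi(\eta_*)\rho^6(1+y_m)y_m'+O(\rho^9).$$
The left side is $O(\rho^9)$ and $1+y_m\ge1/2$, so $y_m'=O(\rho^3)$. Hence $\sigma\|\dot h(z)\|=O(\rho)$, which proves (R3). ∎

## 5. Representing Circuits by Factor Analysis Data

A one-factor likelihood cannot be assembled from independent blocks, so we need a different construction. We design a covariance matrix whose best fit is degenerate to fourth order, and place the circuit in the fourth-order term.

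### 5.1. Preliminaries

We start with a penalty encoding of a $\Gamma$-admissible circuit. Let $n=m+2$ and write $x=(x_1,\dots,x_m,s,t)$. Let $y_j=x_j/(\kappa_jt)$, where now $\kappa_1=\kappa_2=2$ and $\kappa_j=1/(4m)$ for $j\ge3$. For small $\gamma$, put $\lambda=\sigma\gamma^2$ and
$$H_0(x)=4t^4\Big[\sum_{j\ge3}\big(y_j-q_j(y)\big)^2+\gamma^2y_m\Big]+\big(2t^2-\|x\|^2\big)^2.$$
The denominators cancel, so $H_0$ is a quartic form.

**Lemma 5.1.** *Let $H$ be a quartic form whose value and gradient are within $\gamma^3$ of those of $H_0$ on the unit sphere. Then, for unit vectors $x$:*

1. *$H(x)\ge-\alpha\lambda$. Also, one can compute a rational $x^0$ with $t\ne0$, $y_1=y_2=0$ and $H(x^0)\le2\alpha\lambda\|x^0\|^4$.*
2. *If $H(x)\le\lambda$, then $t\ne0$, the vector $z=(y_1,y_2)$ has norm at most $1/4$, and $\|y-Z(z)\|_\infty\le1/20$.*
3. *If, in addition, the component of $\dot H(x)$ tangent to the sphere has norm at most $\gamma^3$, then $\|\dot h(z)\|\le1$.*

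*Proof.* The form $H_0$ is a sum of squares plus a term of size $O(\gamma^2)$. If $H(x)\le\lambda$, each square is therefore $O(\gamma^2)$. It follows that $2t^2=1+O(\gamma)$, that $z\in Q$, and that $y_j=q_j(y)+O(\gamma)$. Lemma 3.1 gives $y=Z(z)+O(\gamma)$, and so
$$H(x)\ge\gamma^2\big(\sigma h(z)-O(\gamma)\big).$$
This proves the lower bound in statement 1. It also gives $h(z)\le2$, and hence statement 2. For $x^0$, round a unit vector with $t=1/\sqrt2$ and $y=Z(0)$, at which $H_0\le\alpha\lambda$.

For statement 3, statement 2 gives $\sum_{j\le m}x_j^2\le t^2/2$, so $s^2\ge1/5$. Given a unit vector $z'$, define $y_j'=\dot q_j(y)^\intercal y'$ recursively. Put
$$x_j'=\kappa_jty_j',\qquad t'=0,\qquad s'=-\sum_{j\le m}x_jx_j'/s.$$
This direction is tangent to the sphere and has size $O(1)$. The derivative of $H_0$ along it is $4t^4\gamma^2y_m'$, so $y_m'=O(\gamma)$. By Lemma 3.1, $\sigma\|\dot h(z)\|=O(\gamma)$. ∎

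We now fix $\gamma$ and write the form in terms of fourth moments.

**Lemma 5.2.** *One can compute in polynomial time a form $H$ as in Lemma 5.1, a rational $\kappa\in(0,1/8]$, and vectors $b_1,\dots,b_p\in\mathbb Q^n$ with $\|b_i\|^2\le8n$, such that*
$$\frac1p\sum_i(b_i^\intercal x)^2=\|x\|^2,\qquad \mathcal K(x):=\frac1p\sum_i(b_i^\intercal x)^4=\frac{27}8\|x\|^4-\kappa H(x)\le4\|x\|^4.$$

*Proof.* Let $g\in\mathbb Z^n$ have 8-wise independent coordinates. Each coordinate equals $0$ with probability $1/2$, each of $\pm1$ with probability $1/6$, and each of $\pm2$ with probability $1/12$. Such a vector can be drawn uniformly from a list of polynomial length: evaluate two random polynomials of degree at most $7$, over fields of characteristic $2$ and $3$, at $n$ points each, and map each pair of values uniformly to one of $4\cdot3$ symbols.

The first four moments of a coordinate are $0,1,0,3$. Hence $\mathbb E(g^\intercal x)^2=\|x\|^2$ and $\mathbb E(g^\intercal x)^4=3\|x\|^4$.

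The forms $(g^\intercal x)^4$ span all quartic forms. To see this, take a linear functional that annihilates them. Its value on $(g^\intercal x)^4$ is a quartic polynomial in $g$ with mean square zero. By 8-wise independence, the mean square is also zero under full independence. So the polynomial vanishes on $\{0,\pm1,\pm2\}^n$, hence identically, and the functional is zero.

Solve a linear system to write $H_0(x)=\mathbb E[c_g(g^\intercal x)^4]$. Let $\kappa=1/(8\max\{1,\max_g|c_g|\})$. For each $g$, there is a point on the circle $s_g^2+t_g^2=2$ with
$$(s_g^4+t_g^4)/2=9/8-\kappa c_g\in[1,5/4].$$
Approximate it by a rational point of the same circle, using a line of rational slope through $(1,1)$. Let the $b_i$ be all the vectors $s_gg$ and $t_gg$. The second moment identity is exact. The fourth moment identity defines $H$, and polynomially many bits of accuracy give the required bounds. ∎

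Repeating the list $b_i,b_i,-b_i,-b_i$ changes neither moment. We may therefore assume that the list is symmetric under negation, that its indices are matched in pairs $\{i,i'\}$ with $b_i=b_{i'}$, and that $p\ge C_0n^2$ for a large absolute constant $C_0$.

### 5.2. The Least Squares Objective

Let $B$ have rows $b_i^\intercal$, so that $B^\intercal B=pI$ and $B^\intercal\mathbf 1=0$. For a new small parameter $\delta$, define
$$A_0=\frac{p-1}p\mathbf 1\mathbf 1^\intercal+\frac{p-3+\delta^2}pBB^\intercal,\qquad T=\sum_{\{i,i'\}}(A_0)_{ii}(e_i-e_{i'})(e_i-e_{i'})^\intercal,$$
where $e_i$ are the coordinate vectors, and set $A=A_0-T$. Then $T\succeq0$, $T\mathbf 1=0$ and $TB=0$. The matrix $A$ has zero diagonal, satisfies $A\preceq(p-1)I$, and has entries of size at most $18n$.

Up to an additive constant, $\sum_{i\ne j}(w_iw_j-A_{ij})^2$ equals
$$f(w)=\|w\|^4-\sum_iw_i^4-2w^\intercal Aw+p(p-1).$$
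Write $w=a\mathbf 1+Bx+\xi$, where $\xi$ is orthogonal to $\mathbf 1$ and to the columns of $B$. Put $v=Bx+\xi$ and $J=(p-3)I+T$. Expanding and completing a square gives
$$\begin{aligned}
f(w)={}&p(p-1)\Big(a^2-1+\frac{p-3}{p(p-1)}\|v\|^2\Big)^2+\frac{5p-9}{p(p-1)}\|v\|^4\\
&+2\xi^\intercal J\xi-\sum_i(4av_i^3+v_i^4)-2p\delta^2\|x\|^2.
\end{aligned}\tag{5.1}$$

The next lemma excludes distant competitors, including fits dominated by a single loading.

**Lemma 5.3.** *If $f(w)\le1$, then*
$$f(w)\ge p(p-1)\Big(a^2-1+\frac{p-3}{p(p-1)}\|v\|^2\Big)^2+\frac p4\|x\|^4+p\|\xi\|^2-2p\delta^2\|x\|^2.$$

*Proof.* In this proof, $C$ denotes absolute constants independent of $C_0$. Since $f(0)>1$, we have $w\ne0$. Let $\mu=\|w\|_\infty/\|w\|$ and $\tau=\sqrt{1-\mu^2}$. Separating a largest coordinate of $w$, and using the zero diagonal of $A$, gives
$$w^\intercal Aw\le\tau\|w\|^2\Omega,\qquad \Omega=36n\sqrt p\,\mu+(p-1)\tau.$$
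Also, $\|w\|^4-\sum_iw_i^4\ge\tau^2\|w\|^4$. Hence
$$1\ge f(w)\ge(\tau\|w\|^2-\Omega)^2-\Omega^2+p(p-1).$$
It follows that $\Omega\ge p-1$ and $\tau\|w\|^2\le2\Omega$. Since $\tau\le1-\mu^2/2$, the first of these gives $\mu\le144n/\sqrt p$.

For large $C_0$, we obtain $\tau\ge1/2$, $\Omega\le2p$ and $\|w\|^2\le8p$. Consequently $a^2\le8$, $\|x\|^2\le8$, and all coordinates of $w$, $Bx$ and $\xi$ have size at most $Cn$.

Expand $4av_i^3+v_i^4$ about $b_i^\intercal x$. Symmetry gives $\sum_i(b_i^\intercal x)^3=0$, so
$$\begin{aligned}
\sum_i(4av_i^3+v_i^4)&\le p\mathcal K(x)+Cn\sum_i(b_i^\intercal x)^2|\xi_i|+Cn^2\|\xi\|^2\\
&\le\tfrac98p\mathcal K(x)+Cn^2\|\xi\|^2\\
&\le\tfrac92p\|x\|^4+Cn^2\|\xi\|^2.
\end{aligned}$$
The second term of (5.1) is at least $\frac{19}4p\|x\|^4$. For large $C_0$, we also have $2(p-3)-Cn^2\ge p$. Substituting these bounds into (5.1) proves the claim. ∎

### 5.3. The Likelihood

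**Proposition 5.4.** *Every $\Gamma$-admissible circuit is represented by a one-factor instance that can be constructed in polynomial time. One may take $\epsilon=1$, $|S_{ij}|\le1$ and $F(\theta_0)-\inf F\le1$.*

*Proof.* For now, take $S=I+\delta^6A$ and $\epsilon=\delta^{17}$. Write
$$W=\delta^3w,\qquad V=I+\delta^6\operatorname{diag}(d),\qquad E=ww^\intercal+\operatorname{diag}(d)-A.$$
Then $\Sigma=S+\delta^6E$. Let $F_S=\log\det S+p$. The difference $F-F_S$ is the sum of $\chi(\ell)=\log\ell+1/\ell-1$ over the eigenvalues $\ell$ of $I+\delta^6S^{-1/2}ES^{-1/2}$. The function $\chi$ increases as $\ell$ moves away from $1$, and $\chi(\ell)=(\ell-1)^2/2+O(|\ell-1|^3)$ near $1$.

We work with the following increasing affine function of $F$:
$$\Phi=\delta^{-4}\big[2\delta^{-12}(F-F_S)-\|A\|_F^2+p(p-1)\big].$$

*Localization.* Suppose $\Phi\le0$. Then $F-F_S=O(\delta^{12})$, so $E=O(1)$. Taylor's theorem gives $2\delta^{-12}(F-F_S)=\|E\|_F^2+O(\delta^6)$, both in value and in gradient with respect to $E$. That is,
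$$\delta^4\Phi=f(w)+\sum_i(d_i+w_i^2)^2+O(\delta^6). \tag{5.2}$$
In particular, $f(w)\le\delta^4$. By the symmetry $W\mapsto-W$, we may assume $a\ge0$. Lemma 5.3 and (5.2) then show that $x=O(\delta)$, while $a-1$, $\xi$ and $d_i+w_i^2$ are $O(\delta^2)$.

We therefore rescale, reusing the letters $x$ and $\xi$:
$$w=(1+\delta^2a_1)\mathbf 1+\delta Bx+\delta^2\xi,\qquad d_i=-w_i^2+\delta^2g_i.$$
All the new variables $(x,a_1,\xi,g)$ are $O(1)$ when $\Phi\le0$.

*The limiting objective.* Let $\psi(x)$ have coordinates $(b_i^\intercal x)^2-\|x\|^2$. This vector is orthogonal to $\mathbf 1$ and to the columns of $B$. It satisfies $T\psi=0$ and $\|\psi\|^2=p(\mathcal K(x)-\|x\|^4)$.

In (5.1), the cubic sum contributes $-12\delta^4\psi^\intercal\xi+O(\delta^5)$. We complete the square in $\xi$ and use (5.2). Whenever the new variables are $O(1)$, we obtain, in value and in gradient,
$$\begin{aligned}
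\Phi={}&U(x)+p(p-1)\Big(2a_1+\frac{p-3}{p-1}\|x\|^2\Big)^2\\
&+2\Big(\xi-\frac{3\psi(x)}{p-3}\Big)^\intercal J\Big(\xi-\frac{3\psi(x)}{p-3}\Big)+\|g\|^2+O(\delta),
\end{aligned}\tag{5.3}$$
where
$$\begin{aligned}
\frac{U(x)}p&=\frac{5p-9}{p-1}\|x\|^4-\mathcal K(x)-\frac{18}{p-3}\big(\mathcal K(x)-\|x\|^4\big)-2\|x\|^2\\
&=\lambda_0\|x\|^4+\lambda_1H(x)-2\|x\|^2.
\end{aligned}$$
Here $\lambda_1=\kappa(1+18/(p-3))$, and $\lambda_0\to13/8$ as $p\to\infty$. For large $C_0$, we have $\lambda_0\in[1,2]$ and $\lambda_1\in(0,1/4]$. Since $\mathcal K\le4$ on the unit sphere, we also have $\lambda_0+\lambda_1H\ge1/2$ there.

For a unit vector $u$, the minimum of $U$ along the ray through $u$ is $\Lambda(H(u))$, where
$$\Lambda(s)=-p/(\lambda_0+\lambda_1s).$$
This function is increasing, and its derivative varies by a factor less than $3$ on $[-1,1]$.

*The starting point and the sublevel set.* By (5.3) and Lemma 5.1, $\Phi\ge\Lambda(-2\alpha\lambda)$ everywhere. For $\theta_0$, take $x$ to be a rational multiple of $x^0$ within $\delta$ of the minimizer of $U$ on its ray. Choose the other variables so that the three squares in (5.3) vanish. Then $\Phi(\theta_0)\le\Lambda(3\alpha\lambda)$.

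By (2.1), the bound on the variation of $\dot\Lambda$, and $30\alpha\Gamma=1$, we have $\Phi\le\Lambda(\lambda/2)<0$ on $\mathcal L_\Gamma$. So (5.3) applies there and gives $U(x)\le\Lambda(\lambda)$. It follows that
$$\|x\|^2\ge2/9\qquad\text{and}\qquad H(x/\|x\|)\le\lambda.$$
Let $\pi(\theta)$ be the vector $y$ that Section 5.1 associates with $B^\intercal W$. Since $B^\intercal W$ is a nonzero multiple of $x$, and $y$ is unchanged by scaling, Lemma 5.1 gives (R1) and (R2).

*Stationarity.* At a $\Gamma$-solution, the gradient of $\Phi$ in the new variables is $O(\delta^{-16}\epsilon)=O(\delta)$. Vary $x$, and vary $a_1$ and $\xi$ with it so that the squares in (5.3) stay constant. This shows that $\dot U(x)=O(\delta)$.

The component of $\dot U(x)$ orthogonal to $x$ is $p\lambda_1\|x\|^3$ times the tangential component of $\dot H(x/\|x\|)$. The latter therefore has norm at most $\gamma^3$ for small $\delta$. Lemma 5.1 gives (R3).

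*Normalization.* Since $\Phi(\theta_0)<0$, the initial gap is at most $\delta^{12}\|A\|_F^2/2\le1$. Now replace $(S,W,V)$ by $(\epsilon^2S,\epsilon W,\epsilon^2V)$. This changes $F$ by an additive constant and multiplies the gradient norm by at least $1/\epsilon$. The rescaled instance represents the circuit with tolerance $1$, and its covariance entries lie in $[-1,1]$. ∎

**Remark 5.5.** If $WW^\intercal+V$ models the inverse covariance, as in [17], use $S^{-1}$ as the data. The only change is that $\chi(\ell)=\ell-1-\log\ell$, which has the same two properties. So the proof applies up to the final normalization. Both theorems hold for this version, apart from statement 1 of Theorem 2.2.

## 6. Conclusion

We have shown that the difficulty of reliable optimization is already present in one-factor analysis and in regression with any nonconvex loss having Property 1. For these models, descending from a given point to an approximate stationary point is PLS-hard. On some data sets, every polygonal route to such a point has exponentially many segments or an exponential increase in the optimality gap.

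Unless every problem in PLS can be solved in polynomial time, no smoothness condition that these models satisfy on all data sets can support a reliable polynomial-time method. Such a guarantee has to use something further, such as the conditioning of the data, their distribution, or a well-chosen starting point. Whether a small random perturbation of the data removes the difficulty remains open.
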